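# Efficiency Bounds for Autoregressive Wild Bootstrap Inference with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how much the autoregressive wild bootstrap interval for a smooth trend loses by ignoring the arrangement of missing observations. The missing pattern is assumed stationary, ergodic and independent of the errors. For Gaussian errors we derive a lower bound on the length of every pointwise interval that remains valid under the same local changes of the trend. For mixing patterns, a stratified version of the bootstrap comes arbitrarily close to this bound. If the autocovariances are convex and the pattern is a two-state Markov chain, or any renewal process, the variance behind the original interval is less than twice the efficient variance, however strong the dependence and however many data are missing. The constant 2 is sharp. For second-order Markov chains that leave a fraction $p$ of the data, the sharp constant is $1/p$, and weights that depend on the pattern alone cannot improve it. If the autocovariances are only positive and decreasing, the loss is unbounded even for two-state chains.

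## 1 Introduction

Long environmental records tend to be both serially dependent and incomplete. A researcher who wants a confidence interval for the trend in such a record can model the dependence and fill the gaps, for instance with the Kalman filter (Jones, 1980), or can simply smooth the available observations. Friedrich, Smeekes and Urbain (2020), henceforth FSU, make a case for the second option. They combine a kernel average with the autoregressive wild bootstrap (AWB) of Smeekes and Urbain (2014), a relative of the dependent wild bootstrap of Shao (2010), and apply it to an ethane series of which about 70% is missing. Their theory concerns coverage. It leaves open how much shorter the intervals could be.

With complete data, the classical answer is that nothing is gained by exploiting the dependence. The sample mean is asymptotically as good as the best linear unbiased estimator when the spectral density is positive and continuous (Grenander and Rosenblatt, 1957); see Adenstedt (1974) and Ginovyan (2026) for what happens otherwise. Gaps destroy this property, because observations that come in bunches partly duplicate each other.

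The equally weighted mean of an incomplete or randomly sampled series is well understood; see Parzen (1963), Gebhard (1964), Dunsmuir and Robinson (1981), Guillotin-Plantard and Prieur (2010) and Datta and Du (2012). The closest bounds on its inefficiency that we know of are the general least squares bounds of Bloomfield and Watson (1975). These depend on the condition number of the covariance matrix and diverge as the dependence grows. The bounds in this paper do not depend on the strength of the dependence.

We consider stationary ergodic patterns that are independent of the errors. We first identify the efficient variance $V_*$. With Gaussian errors it bounds the length of every interval that shares the local validity of the AWB, even one that uses the true autocovariances. Under mixing and bandwidth conditions, the bound can be approached by applying the AWB to groups of observations with the same surrounding gaps. If $V$ is the variance behind the original interval and $\rho=V/V_*$, the best possible ratio of lengths is therefore $\rho^{-1/2}$.

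Our main results then determine how large $\rho$ can be. Table 1 collects them.

**Table 1.** Supremum of $\rho$ over classes of patterns and autocovariances.

| Missing pattern | Mixtures of non-negative AR(1) | Convex | Non-negative | Unrestricted |
|---|---|---|---|---|
| Independent | $\rho_0\approx1.159$ | between $\rho_0$ and $1.299$ | not determined | $\infty$ |
| Two-state Markov, or renewal | $2$ | $2$ | $\infty$ | $\infty$ |
| Second-order Markov, or arbitrary, with observed fraction $p<1$ | $1/p$ | $1/p$ | $1/p$ | $\infty$ |

FSU use a two-state chain in their simulations. For all such chains and all convex autocovariances, the attainable reduction in length is below $1-2^{-1/2}\approx29.3\%$, and no smaller number will do. One more lag of memory in the pattern removes any guarantee that is uniform in $p$.

Section 2 sets out the model and Section 3 the intervals to be compared. Section 4 contains the theorems, and Section 5 evaluates them for the ethane pattern. Section 6 concludes. Proofs are collected in Appendix A.

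Throughout, $\tau\in(0,1)$ and $\alpha\in(0,1)$ are fixed, $\Phi$ is the standard normal distribution function and $\zeta=\Phi^{-1}(1-\alpha/2)$. The length of an interval $I$ is $|I|$, $\iota$ is a vector of ones, and $C$ is a constant that may change from line to line.

## 2 Trend Model and Missing Pattern

Let
$$y_t=m(t/n)+z_t,\qquad z_t=\sigma(t/n)u_t,\qquad t=1,\dots,n.$$
We observe the indicators $D_t\in\{0,1\}$, and we observe $y_t$ when $D_t=1$.

**Assumption 1.** The function $m$ is twice continuously differentiable on $[0,1]$, and $\sigma:[0,1]\to(0,\infty)$ is Lipschitz.

**Assumption 2.** $u_t=\sum_{j\ge0}\psi_j\epsilon_{t-j}$ has unit variance, where the $\epsilon_t$ are i.i.d. with mean zero and finite fourth moment. Moreover $\sum_j j|\psi_j|<\infty$, and $\sum_j\psi_jz^j\ne0$ for $|z|\le1$.

**Assumption 3.** The pattern $\{D_t\}_{t\in\mathbb Z}$ is stationary, ergodic and independent of $\{\epsilon_t\}$, with $p=\mathbb ED_0>0$.

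Assumptions 1 and 2 are essentially those of FSU. Assumption 3 specializes their setting to independence between pattern and errors and to a constant observation probability. We do not treat probabilities that drift over time.

Write $R(k)=\mathbb Eu_0u_k$ and $\Omega=\sum_kR(k)$. We call $R$ *convex* if
$$R(k-1)-2R(k)+R(k+1)\ge0\qquad\text{for all }k\ge1.$$
This covers AR(1) and MA(1) errors with non-negative coefficients, and all sums of independent such processes. In particular, it covers every positively correlated design simulated by FSU.

Let $\mathbb E^0$ denote expectation given $D_0=1$, and let $\Delta$ be the distance from an observed date to the next one. The pattern is a *renewal process* if successive distances are i.i.d. Independent indicators and two-state Markov chains are examples.

## 3 Inference on Trends

### 3.1 Weighted Estimation of the Trend

Put $N=nh$, $x_t=(t/n-\tau)/h$ and $K_t=K(x_t)$. FSU estimate $m(\tau)$ by $\sum_tK_tD_ty_t/\sum_tK_tD_t$.

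**Assumption 4.** The kernel $K$ is a symmetric Lipschitz probability density supported in $[-1,1]$. The bandwidth satisfies $h\to0$ and $N\to\infty$.

A *weighting rule* is a square-integrable function $w$ of the whole pattern that vanishes when $D_0=0$ and has $\mathbb Ew=1$. Let $\mathcal W$ be the set of rules, and let $w_t$ be $w$ evaluated at the pattern as seen from date $t$. Given the pattern, the estimator $\sum_tK_tw_ty_t/\sum_tK_tw_t$ has asymptotic variance $\sigma(\tau)^2\kappa_2\mathcal V(w)/N$ by Lemma A.1, where $\kappa_2=\int K^2$ and
$$\mathcal V(w)=\sum_{k\in\mathbb Z}R(k)\,\mathbb Ew_0w_k .$$
The estimator of FSU corresponds to $w=D_0/p$. Define
$$V=\frac1{p^2}\sum_kR(k)\,\mathbb ED_0D_k,\qquad V_*=\inf_{w\in\mathcal W}\mathcal V(w),\qquad \rho=\frac V{V_*}.\tag{1}$$

**Remark 1.** Theorem 1 in the arXiv version of FSU has $\Omega/p$ in place of $V$. The two agree for white noise and for complete data, but not in general. For independent indicators, $V=\Omega+(1-p)/p$. The difference arises in their Lemma A.4(iii), where $\mathbb ED_tD_{t+i}$ is replaced by $p$. It does not harm their intervals in our setting, since Theorem 2 below shows that the bootstrap estimates $V$.

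### 3.2 Stratified Autoregressive Wild Bootstrap

The next algorithm lets the bootstrap choose the weights. As in Bühlmann (1998) and FSU, it starts from an oversmoothed pilot estimate.

**Algorithm 1.** Fix an integer $q\ge0$.

1. Compute the estimator of FSU with bandwidth $\tilde h$ and call it $\tilde m$. At observed dates put $\hat z_t=y_t-\tilde m(t/n)$.

2. Group the observed dates with $K_t>0$ by the word $\pi=(D_{t-q},\dots,D_{t+q})$, and let $D_t^\pi$ indicate that date $t$ has word $\pi$. Compute
$$\hat m_\pi=\sum_ta_{t,\pi}y_t,\qquad a_{t,\pi}=K_tD_t^\pi\Big/\sum_sK_sD_s^\pi .$$

3. Draw a stationary Gaussian AR(1) sequence $\xi_t^*$ with unit variance and coefficient $\gamma$. Recompute the group estimates from $y_t^*=\tilde m(t/n)+\xi_t^*\hat z_t$. Given the data, the vector $(\hat m_\pi^*-\tilde m(\tau))_\pi$ is normal, with mean and covariance
$$\hat B_\pi=\sum_ta_{t,\pi}\tilde m(t/n)-\tilde m(\tau),\qquad \hat\Sigma_{\pi\pi'}=\sum_{s,t}a_{s,\pi}a_{t,\pi'}\gamma^{|s-t|}\hat z_s\hat z_t .$$

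4. With $\hat\lambda=\hat\Sigma^{-1}\iota/\iota'\hat\Sigma^{-1}\iota$, report
$$I_{n,q}=\sum_\pi\hat\lambda_\pi(\hat m_\pi-\hat B_\pi)\ \pm\ \zeta\,(\iota'\hat\Sigma^{-1}\iota)^{-1/2}.$$
If any of these quantities is undefined, report the real line.

For $q=0$ there is one group, and $I_{n,0}$ is the pointwise interval of FSU with exact bootstrap quantiles. The following conditions are used only for the bootstrap.

**Assumption 5.** The pattern is strongly mixing with summable coefficients. Furthermore $nh^5=O(1)$, $\tilde h\to0$ and $h/\tilde h\to0$. Finally, $\gamma=\theta^{1/\ell}$ for a fixed $\theta\in(0,1)$, with $\ell\to\infty$, $\ell/N\to0$ and $\ell\tilde h^4\to0$.

Irreducible aperiodic Markov chains of finite order satisfy the mixing condition. The usual rates $h\asymp n^{-1/5}$, $\tilde h\asymp n^{-1/9}$ and $\ell\asymp n^{1/3}$ satisfy the rest.

### 3.3 Regular Confidence Intervals

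A comparison of lengths must hold the resolution fixed, since otherwise an interval could be shortened just by smoothing more. We do this in the usual way, through local changes of the trend (cf. Hájek, 1972). For smooth, compactly supported $g$, let $P_{n,g}$ be the law of the data when the trend is
$$m_{n,g}(x)=m(x)+N^{-1/2}g\big((x-\tau)/h\big).$$
Let $\mathcal G$ consist of those $g$ with $g(0)=\int Kg$. These are the changes that add no smoothing bias at $\tau$. We call a sequence of intervals $I_n$ *regular* if
$$\liminf_{n\to\infty}P_{n,g}\big(m_{n,g}(\tau)\in I_n\big)\ge1-\alpha\qquad\text{for every }g\in\mathcal G.$$
The AWB interval is regular by Theorem 2, so the definition asks nothing of a competitor that the AWB does not deliver. A regular interval may be nonlinear in the data and may use knowledge of $R$, $\sigma$ and the law of the pattern.

## 4 Asymptotic Theory

### 4.1 The Efficiency Bound

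We first show that $V_*$ limits all regular procedures, and not only weighted averages.

**Theorem 1.** *Let Assumptions 1–4 hold and let the $\epsilon_t$ be Gaussian.*

*(i) For every smooth, compactly supported $g$, under $P_{n,0}$,*
$$\log\frac{dP_{n,g}}{dP_{n,0}}\xrightarrow{d}\mathcal N(-J/2,J),\qquad J=\frac{\int g^2}{\sigma(\tau)^2V_*}.$$

*(ii) If $I_n$ is regular and $P_{n,0}(\sqrt N|I_n|\le2c)\to1$, then $c\ge\zeta\sigma(\tau)\sqrt{\kappa_2V_*}$.*

The next result shows that this bound cannot be raised. It does not require normality.

**Theorem 2.** *Let Assumptions 1–5 hold and fix $q$. For every $g\in\mathcal G$, under $P_{n,g}$, the coverage probability of $I_{n,q}$ tends to $1-\alpha$, and*
$$\sqrt N\,|I_{n,q}|\xrightarrow{p}2\zeta\sigma(\tau)\sqrt{\kappa_2V_q}.$$
*Here $V_0=V$, and $V_q$ decreases to $V_*$ as $q\to\infty$.*

Thus, under Assumptions 1–5 with Gaussian errors, the infimum of the asymptotic lengths of regular intervals is exactly $\rho^{-1/2}$ times the length of the AWB interval.

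**Remark 2.** For a two-state chain with all transition probabilities positive, $\rho=1$ only for white noise. Indeed, by Lemma A.2(i), $\rho=1$ requires $\sum_kR(k)D_k$ to be constant on $\{D_0=1\}$. No $D_k$ is determined by the other indicators, so this forces $R(k)=0$ for $k\neq0$.

### 4.2 Upper Bounds on the Loss

Let $S_L=D_1+\dots+D_L$, and define
$$b_L=\mathbb P(S_L>0)\,\frac{\mathbb ES_L^2}{(\mathbb ES_L)^2},\qquad b=\sup_{L\ge1}b_L .$$
The number $b_L$ is one plus the squared coefficient of variation of the number of observations in a non-empty block of length $L$. It has the form of the design effect of unequal weighting in survey sampling (Kish, 1965), and it depends on the pattern alone. For every pattern, $b$ determines the worst loss over convex autocovariances up to a universal factor.

**Theorem 3.** *Let Assumptions 2 and 3 hold. If $R$ is convex, then $\rho\le b$. Conversely, the supremum of $\rho$ over AR(1) errors with coefficient in $[0,1)$ is at least $\tanh(1/2)\,b>0.46\,b$.*

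We now obtain bounds that hold over whole classes of patterns. Let
$$\rho_0=\sup_{\beta>0}\ \beta(1+2\beta)\int_0^1x^{\beta-1}\frac{1-x}{1+x}\,dx .$$
Numerically $\rho_0\approx1.159$. The value at $\beta=1$ is $3(2\log2-1)$, which agrees to three decimals.

**Theorem 4.** *Let Assumptions 2 and 3 hold.*

*(i) If the pattern is a renewal process and $R$ is convex, then $\rho<2$.*

*(ii) If the $D_t$ are independent and $R$ is convex, then $\rho<1.299$. If moreover $R(k)=\int\phi^{|k|}F(d\phi)$ for a distribution $F$ on $[0,1)$, then $\rho\le\rho_0$.*

*(iii) If the $D_t$ are independent and $R$ is a mixture of squares of autocorrelation functions, then $\rho<2$.*

*(iv) For any pattern, if $R\ge0$ then $\rho\le1/p$.*

The constant in (i) has a simple source. Under strong dependence, an isolated run of consecutive observations is worth about one observation, whereas the kernel average weights it by its length. In a two-state chain the run lengths are geometric, and their second moment is almost twice their squared mean when runs are long. Part (i) says that no renewal pattern and no combination of time scales can do worse.

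### 4.3 Sharpness

The last theorem shows that the constants $2$, $\rho_0$ and $1/p$ are exact, and that the restrictions on $R$ cannot be dropped.

**Theorem 5.** *The following hold within Assumptions 2 and 3, with patterns that also satisfy the mixing condition of Assumption 5.*

*(i) Over AR(1) errors with positive coefficient, the supremum of $\rho$ is $2$ for two-state Markov chains and $\rho_0$ for independent indicators.*

*(ii) Let $0<p<1$ and $1<M<1/p$. There are a second-order Markov chain with $\mathbb ED_0=p$ and a $\phi\in(0,1)$ such that every $w\in\mathcal W$ satisfies $\mathcal V(w)\ge MV_*$, either under white noise or under AR(1) errors with coefficient $\phi$. In particular, $\rho\ge M$ for these AR(1) errors.*

*(iii) Over two-state Markov chains and the positive, decreasing autocovariances $R(k)=e^{-k^2/(2L^2)}$, $L>0$, the supremum of $\rho$ is infinite.*

*(iv) For independent indicators with any fixed $p\in(0,1)$ and AR(1) errors, $\rho\to\infty$ as the coefficient tends to $-1$.*

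Part (ii) is a lower bound for all rules that are chosen from the pattern alone. Together with Theorem 4(iv), it shows that equal weights are minimax among such rules, over patterns with observed fraction $p$ and non-negative autocovariances. A better worst case requires information on the dependence, which Algorithm 1 takes from the residuals.

The autocovariances in (iii) are squares of autocorrelation functions. By Theorem 4(iii), their loss stays below 2 under independent missingness. It takes smooth errors and runs of observations together to make the loss unbounded.

## 5 The Atmospheric Ethane Pattern

For the ethane series, FSU fit a chain with $\mathbb P(D_1=1\mid D_0=0)=0.20$ and $\mathbb P(D_1=1\mid D_0=1)=0.55$. We take this chain as given. It has $p=4/13$ and second eigenvalue $r=0.35$, so
$$b_L=\Big\{1-\tfrac9{13}\,0.8^{L-1}\Big\}\Big\{1+\frac{9}{4L^2}\Big(L\,\frac{1+r}{1-r}-\frac{2r(1-r^L)}{(1-r)^2}\Big)\Big\}.$$
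For $L\ge16$ the second factor is below $1.293$. Evaluating the remaining cases gives $b=b_8\approx1.304$.

Hence, for this chain and any Gaussian errors with convex autocovariances, no regular interval is asymptotically more than 12.5% shorter than the AWB interval. For the AR(1) coefficients $0.5$ and $-0.5$ simulated by FSU, Lemma A.3 gives $\rho\approx1.09$ and $\rho\approx1.22$.

## 6 Conclusion

We have found the efficiency bound for pointwise trend inference with Gaussian errors and a stationary, independent missing pattern, together with a version of the AWB that approaches it. With convex autocovariances, the original AWB loses less than a factor 2 in variance under renewal patterns, and up to a factor $1/p$ under general ones. Both constants are sharp.

We have not treated simultaneous bands or the choice of $q$ in finite samples. One entry of Table 1 also remains open: whether $\rho$ is bounded for independent indicators and all non-negative autocovariances. The proof of Theorem 4(iii) does not settle this, because the matrix inequality it uses fails for general non-negative positive definite functions (Vybíral, 2026).

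## Appendix A Technical Results

Let $L^2$ be the space of square-integrable functions of the pattern, and write $v_t$ for the shift of $v=v_0$ to date $t$. We use the notation $\mathcal V(v)$ for all $v\in L^2$. Splitting the event $\{S_L>0\}$ according to the last observed date in the block gives
$$\mathbb P(S_L>0)=p\,\mathbb E^0\min(\Delta,L).\tag{A.1}$$
Letting $L\to\infty$ gives $p\,\mathbb E^0\Delta=1$.

### A.1 Auxiliary Lemmas

**Lemma A.1.** *Let $G$ and $H$ be continuous with compact support. For integrable $v$,*
$$\frac1N\sum_tG(x_t)v_t\to\mathbb Ev\int G\qquad\text{in }L^1.$$
*If $v,w\in L^2$ and $c_n(k)\to c(k)$, with $|c_n(k)|\le\bar c(k)$ and $\sum_k\bar c(k)<\infty$, then*
$$\frac1N\sum_{s,t}c_n(t-s)G(x_s)H(x_t)v_sw_t\to\int GH\cdot\sum_kc(k)\,\mathbb Ev_0w_k\qquad\text{in }L^1.$$
*The limits are unchanged if $G(x_t)$ and $H(x_t)$ are multiplied by $\{\sigma(t/n)/\sigma(\tau)\}^{\pm1}$.*

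*Proof.* Approximate $G$ uniformly by step functions. Each step contains a number of dates proportional to $N$, so stationarity and the $L^1$ ergodic theorem give the first limit.

For a fixed lag $k$, apply this limit to $v_0w_k$, using that $H(x_{t+k})-H(x_t)\to0$ uniformly. The contribution of lag $k$ has $L^1$ norm at most $C\bar c(k)$, so dominated convergence gives the second limit. The last claim holds because the factors tend to one uniformly on the supports. ∎

By Assumption 2, $f(\omega)=\sum_kR(k)e^{ik\omega}$ is continuous and positive. By Wiener's lemma, $1/f(\omega)=\sum_kA(k)e^{ik\omega}$ with $\sum_k|A(k)|<\infty$. On $L^2$ define
$$\mathbf Rv=\sum_kR(k)v_k,\qquad \mathbf Av=\sum_kA(k)v_k .$$
The shift is unitary, so these operators are self-adjoint and inverse to each other, and $\min f\le\mathbf R\le\max f$. Note that $\mathcal V(v)=\mathbb E[v\mathbf Rv]$.

**Lemma A.2.** *(i) The infimum in (1) is attained by a unique $w^*$. The function $\chi^*=\mathbf Rw^*/V_*$ equals one on $\{D_0=1\}$, and $\mathbb E[\chi^*\mathbf A\chi^*]=1/V_*$.*

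*(ii) For $v,\chi\in L^2$, $(\mathbb Ev\chi)^2\le\mathcal V(v)\,\mathbb E[\chi\mathbf A\chi]$. In particular, $V_*\ge\Omega$.*

*(iii) If $v\in L^2$ vanishes on $\{D_0=0\}$ and $\mathbf Rv=1$ on $\{D_0=1\}$, then $V_*=1/\mathbb Ev$.*

*Proof.* (i) The set $\mathcal W$ is closed and affine, and $\mathcal V^{1/2}$ is an equivalent Hilbert norm, so there is a unique minimizer. If $v$ vanishes on $\{D_0=0\}$, then $v-(\mathbb Ev)w^*$ is an admissible direction. Hence $\mathbb E[v\mathbf Rw^*]=V_*\mathbb Ev$ for all such $v$, which means that $\chi^*=1$ on $\{D_0=1\}$. Finally, $\mathbb E[\chi^*\mathbf A\chi^*]=\mathcal V(w^*)/V_*^2=1/V_*$.

(ii) Apply the Cauchy–Schwarz inequality to $\mathbf R^{1/2}v$ and $\mathbf A^{1/2}\chi$. For the second claim take $\chi=1$.

(iii) Take $\chi=\mathbf Rv$. Then $\mathbb E[\chi\mathbf A\chi]=\mathcal V(v)=\mathbb Ev>0$, and $\mathbb Ew\chi=1$ for $w\in\mathcal W$. By (ii), $\mathcal V(w)\ge1/\mathbb Ev$, with equality at $w=v/\mathbb Ev$. ∎

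The next lemma uses the classical generalized least squares weights for a Markov process.

**Lemma A.3.** *Let $R(k)=\phi^{|k|}$ with $|\phi|<1$, and put $T(j)=(1-\phi^j)/(1+\phi^j)$. Then $1/V_*=p\,\mathbb E^0T(\Delta)$. For a renewal pattern, with $X=\phi^\Delta$,*
$$\rho=\frac{1+\mathbb E^0X}{1-\mathbb E^0X}\ \mathbb E^0\frac{1-X}{1+X}.\tag{A.2}$$

*Proof.* Define $v$ by letting each pair of consecutive observed dates, at distance $j$, assign $T(j)/2$ to both of its members. By stationarity, $\mathbb Ev=p\,\mathbb E^0T(\Delta)$.

Suppose $D_0=1$, and let $0=t_0<t_1<\cdots$ be the observed dates from zero on. The pair $(t_{i-1},t_i)$ contributes
$$\tfrac12T(t_i-t_{i-1})\,(\phi^{t_{i-1}}+\phi^{t_i})=\tfrac12(\phi^{t_{i-1}}-\phi^{t_i})$$
to $\mathbf Rv$. These contributions sum to $1/2$, as do those from the left. Lemma A.2(iii) gives the first claim.

For a renewal pattern, $pV=1+2\sum_{i\ge1}\mathbb E^0\phi^{t_i}=1+2\sum_{i\ge1}(\mathbb E^0X)^i$, which gives (A.2). ∎

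### A.2 Efficiency Results

**Proof of Theorem 1.** (i) Put $\delta_t=N^{-1/2}g(x_t)/\sigma(t/n)$. Given the pattern, the model is a Gaussian shift. Its log-likelihood ratio is $\mathcal N(-J_n/2,J_n)$ under $P_{n,0}$, where
$$J_n=\sup_c\Big\{2\sum_tc_t\delta_t-\sum_{s,t}c_sc_tR(s-t)\Big\}$$
and the supremum is over vectors $c$ supported on the observed dates.

For a lower bound on $J_n$, choose $c_t=\delta_tw_t^*/V_*$. For an upper bound, note that $\chi_t^*=1$ at observed dates, so $\delta_t$ may be replaced by $\delta_t\chi_t^*$ in the supremum. Then drop the restriction on the support of $c$ and maximize over $\ell^2(\mathbb Z)$. This yields
$$\frac2{V_*}\sum_t\delta_t^2w_t^*-\frac1{V_*^2}\sum_{s,t}R(s-t)\delta_s\delta_tw_s^*w_t^*\ \le\ J_n\ \le\ \sum_{s,t}A(s-t)\delta_s\delta_t\chi_s^*\chi_t^*.$$
By Lemmas A.1 and A.2(i), both sides converge to $J$ in $L^1$. This proves (i). It also shows that $P_{n,g}$ is contiguous to $P_{n,0}$.

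(ii) Fix $g\in\mathcal G$ with $g(0)=1$, a number $d>2c$ and an integer $k$. Let $M_n$ be the midpoint of $I_n$. The events
$$E_j=\big\{|\sqrt N(M_n-m(\tau))-jd|\le c\big\},\qquad j=1,\dots,k,$$
are disjoint. Since $jdg\in\mathcal G$, regularity and contiguity give $\liminf_nP_{n,jdg}(E_j)\ge1-\alpha$.

Given the pattern, testing among these $k$ laws amounts to testing among $k$ unit-variance normal laws with means spaced $d\sqrt{J_n}$ apart. The integral of the maximum of their densities is $1+(k-1)\{2\Phi(d\sqrt{J_n}/2)-1\}$. This bounds the sum of the conditional probabilities of the $E_j$. Taking expectations and limits,
$$k(1-\alpha)\le1+(k-1)\{2\Phi(d\sqrt J/2)-1\}.$$
Let $k\to\infty$ and then $d\downarrow2c$ to obtain $c\sqrt J\ge\zeta$.

It remains to choose $g$. Approximate $K/\kappa_2$ in $L^2(\mathbb R)$ by smooth, compactly supported functions with value one at zero. Their integrals against $K$ tend to one. Make these integrals exactly one by adding vanishing multiples of a fixed smooth function $g_1$ with compact support, $g_1(0)=0$ and $\int Kg_1\ne0$. The resulting functions lie in $\mathcal G$ and have $\int g^2\to1/\kappa_2$. ∎

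**Proof of Theorem 2.** Work under $P_{n,g}$. Let $p_\pi=\mathbb ED_0^\pi$, and discard words with $p_\pi=0$, which almost surely never occur. Let $\mathcal A_n$ be the event that $\sum_tK_tD_t^\pi\ge p_\pi N/2$ for all $\pi$ and that
$$\sum_tK\big((t/n-x)/\tilde h\big)D_t\ge pn\tilde h/2\qquad\text{for all }|x-\tau|\le h.$$
The last sum varies by $O(nh)=o(n\tilde h)$ over this range of $x$, so $\mathbb P(\mathcal A_n)\to1$ by Lemma A.1. On $\mathcal A_n$ we have $0\le a_{t,\pi}\le C/N$.

*Step 1: the pilot.* For $|x-\tau|\le h$, put $\bar m(x)=\int K(v)m(x+\tilde hv)\,dv$, $e=\bar m-m$ and $r=\tilde m-\bar m$. Uniformly on this range, $e=O(\tilde h^2)$, $e'=O(1)$ and $e''=o(1)$. The numerator of $r(x)$ is
$$\sum_tK\big((t/n-x)/\tilde h\big)D_t\,\big\{m(t/n)-\bar m(x)+z_t+N^{-1/2}g(x_t)\big\}.$$
The part with $m(t/n)-\bar m(x)$ has mean $O(1)$, because it is a Riemann sum for a zero integral whose integrand has bounded variation. Its variance is $O(n\tilde h)$ by mixing. The part with $z_t$ has mean zero and variance $O(n\tilde h)$, and the last part is $O(\sqrt N)$. Therefore
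$$\sup_{|x-\tau|\le h}\mathbb E\big[r(x)^2\mathbf 1_{\mathcal A_n}\big]\le C/(n\tilde h)=o(1/N).\tag{A.3}$$

*Step 2: the centre.* We have
$$\begin{aligned}\hat m_\pi-\hat B_\pi-m_{n,g}(\tau)={}&\sum_ta_{t,\pi}z_t+N^{-1/2}\Big\{\sum_ta_{t,\pi}g(x_t)-g(0)\Big\}\\&-\sum_ta_{t,\pi}\{e(t/n)-e(\tau)\}-\sum_ta_{t,\pi}\{r(t/n)-r(\tau)\}.\end{aligned}$$
The second term is $o_p(N^{-1/2})$ by Lemma A.1, because $g\in\mathcal G$. The fourth is $o_p(N^{-1/2})$ by (A.3). For the third, $\sum_tK_tx_tD_t^\pi$ has mean $O(1)$ by symmetry of $K$ and variance $O(N)$ by mixing. A Taylor expansion then shows that the third term is $O_p(hN^{-1/2})+o(h^2)=o_p(N^{-1/2})$.

Define the positive definite matrix $\Lambda$ by $\lambda'\Lambda\lambda=\mathcal V(\sum_\pi\lambda_\pi D_0^\pi/p_\pi)$. Fix $\lambda\ne0$ and put $c_t=\sqrt N\sum_\pi\lambda_\pi a_{t,\pi}$. On $\mathcal A_n$, at most $2N+1$ of the $c_t$ are non-zero, and $|c_t|\le CN^{-1/2}$.

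Given the pattern, $\sum_tc_tz_t$ is a linear combination of the $\epsilon_i$ with coefficients bounded by $CN^{-1/2}$. By Lemma A.1 its conditional variance tends in probability to $\sigma(\tau)^2\kappa_2\lambda'\Lambda\lambda$. Lindeberg's theorem and the Cramér–Wold device give
$$\sqrt N\big(\hat m_\pi-\hat B_\pi-m_{n,g}(\tau)\big)_\pi\xrightarrow{d}\mathcal N\big(0,\sigma(\tau)^2\kappa_2\Lambda\big).\tag{A.4}$$

*Step 3: the bootstrap covariance.* Consider the seminorm $\|v\|_\gamma^2=\sum_{s,t}c_sc_t\gamma^{|s-t|}v_sv_t$, so that $N\lambda'\hat\Sigma\lambda=\|\hat z\|_\gamma^2$. The matrix $(\gamma^{|s-t|})$ has norm $O(\ell)$, and $\hat z_t-z_t=N^{-1/2}g(x_t)-e(t/n)-r(t/n)$. Hence
$$\|\hat z-z\|_\gamma^2\le C\ell\sum_tc_t^2(\hat z_t-z_t)^2=O_p\big(\ell/N+\ell\tilde h^4\big)=o_p(1).$$
Given the pattern, the mean of $\|z\|_\gamma^2$ tends in probability to $\sigma(\tau)^2\kappa_2\lambda'\Lambda\lambda$, by Lemma A.1 with $c_n(k)=\gamma^{|k|}R(k)$.

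Moreover, $\|z\|_\gamma^2$ is a quadratic form in the $\epsilon_i$. Its conditional variance is at most a constant times the squared Frobenius norm of its matrix. The filter $\psi$ is bounded on $\ell^2(\mathbb Z)$, so on $\mathcal A_n$ this variance is at most $C\sum_{s,t}c_s^2c_t^2\gamma^{2|s-t|}\le C\ell/N\to0$. By polarization, $N\hat\Sigma\xrightarrow{p}\sigma(\tau)^2\kappa_2\Lambda$. Together with (A.4), this proves the coverage and length statements with $V_q=1/\iota'\Lambda^{-1}\iota$.

*Step 4: the limit in $q$.* The number $V_q$ is the minimum of $\mathcal V$ over rules that depend only on $D_{-q},\dots,D_q$. Thus $V_0=V$ and $V_q$ is non-increasing. The functions $\mathbb E(w^*\mid D_{-q},\dots,D_q)$ are such rules and converge to $w^*$ in $L^2$, so $V_q\to V_*$. ∎

### A.3 Worst-Case Results

**Proof of Theorem 3.** We use the decomposition of a convex function into triangles, as in Pólya (1949). Let $d_L=R(L-1)-2R(L)+R(L+1)\ge0$. Since $R(k)\to0$, summing twice gives $R(k)=\sum_{L\ge1}d_L(L-|k|)_+$. As $\sum_Ld_LL^2=\Omega<\infty$, we may interchange sums to get
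$$\mathcal V(w)=\sum_Ld_L\,\mathbb E(w_1+\dots+w_L)^2 .$$
For $w\in\mathcal W$, the sum $w_1+\dots+w_L$ has mean $L$ and vanishes when $S_L=0$. By the Cauchy–Schwarz inequality, its second moment is at least $L^2/\mathbb P(S_L>0)$. With $v_L=d_LL^2/\mathbb P(S_L>0)$, we obtain
$$V_*\ge\sum_Lv_L,\qquad V=\sum_Ld_L\,\mathbb ES_L^2/p^2=\sum_Lb_Lv_L .\tag{A.5}$$
Hence $\rho\le b$.

For the converse, take $\phi=e^{-1/L}$. By concavity, $T(j)=\tanh(j/(2L))\ge\tanh(1/2)\min(j,L)/L$. Lemma A.3 and (A.1) give $1/V_*\ge\tanh(1/2)\,\mathbb P(S_L>0)/L$. Since $\phi^{|k|}\ge(1-|k|/L)_+$, we also have $V\ge\mathbb ES_L^2/(Lp^2)$. Multiplying the two bounds gives $\rho\ge\tanh(1/2)\,b_L$. ∎

**Proof of Theorem 4.** (i) Let $U_k=\mathbb P(D_k=1\mid D_0=1)$ and $\mu(j)=\mathbb E^0\min(\Delta,j)$. Comparing the renewal function with the truncated mean is a standard device (cf. Erickson, 1973). Splitting according to the last observed date in $\{0,\dots,j\}$ gives
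$$\sum_{k=0}^jU_k\,\mathbb P(\Delta>j-k\mid D_0=1)=1.$$
Summing over $j=0,\dots,L-1$ gives $\sum_{k=0}^{L-1}U_k\,\mu(L-k)=L$. The function $\mu$ is concave with $\mu(0)=0$, so $\mu(L-k)\ge(L-k)\mu(L)/L$. Therefore
$$\mu(L)\sum_{k=0}^{L-1}(L-k)U_k\le L^2 .$$
Now $\mathbb ES_L^2=p\{2\sum_{k=0}^{L-1}(L-k)U_k-L\}$. Together with (A.1), this gives
$$b_L=\frac{\mu(L)}{L^2}\Big\{2\sum_{k=0}^{L-1}(L-k)U_k-L\Big\}\le2-\frac{\mu(L)}L<2 .$$
By (A.5), $\rho<2$.

(ii) If $p=1$ then $\rho=1$, so let $1-p=e^{-s}$ with $s>0$. Then $(1-p)/p\le1/s$, and with $x=sL$,
$$b_L=\{1-(1-p)^L\}\Big(1+\frac{1-p}{pL}\Big)\le(1-e^{-x})(1+1/x).$$
The right side is maximal at the positive root of $e^x=1+x+x^2$, where it equals $1.2984\ldots$.

For mixtures of AR(1) autocovariances, $V$ is linear in $R$, and $V_*$ is an infimum of linear functions of $R$. It therefore suffices to treat a single $\phi\in(0,1)$, the case $\phi=0$ being trivial.

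Write $\Delta=\lceil W/s\rceil$ with $W$ standard exponential. The variable $Y=\phi^{W/s}$ has distribution function $y^{\beta_0}$ on $[0,1]$, where $\beta_0=s/\log(1/\phi)$. By lack of memory, $\mathbb E(Y\mid\Delta)=cX$ for a constant $c>1$, where $X=\phi^\Delta$.

Choose $\beta<\beta_0$ with $\beta/(1+\beta)=\mathbb EX$, and let $Y'$ have distribution function $y^\beta$. The variables $Y/c$ and $Y'$ have equal means. Their distribution functions cross once, and that of $Y/c$ is the smaller one to the left of the crossing. For the convex function $\varphi(y)=(1-y)/(1+y)$, Jensen's inequality and an integration by parts therefore give
$$\mathbb E\varphi(X)\le\mathbb E\varphi(Y/c)\le\mathbb E\varphi(Y').$$
Since $(1+\mathbb EX)/(1-\mathbb EX)=1+2\beta$, formula (A.2) gives $\rho\le\rho_0$.

(iii) Vybíral (2020, Corollary 2) proves that if $G$ is a real $k\times k$ correlation matrix, then the matrix $(G_{ij}^2-1/k)$ is positive semidefinite. Apply this to the observed dates in $\{1,\dots,n\}$ and average over the mixture. For $w\in\mathcal W$, with $0/0=0$, we get
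$$\mathbb E\sum_{s,t\le n}R(s-t)w_sw_t\ge\mathbb E\frac{(w_1+\dots+w_n)^2}{S_n}\ge\frac{n^2}{np},$$
where the last step is the Cauchy–Schwarz inequality. Dividing by $n$ and letting $n\to\infty$ gives $V_*\ge1/p$. Also $V_*\ge\Omega$ by Lemma A.2(ii). Hence $V=\Omega+1/p-1<2V_*$.

(iv) Since $\mathbb ED_0D_k\le p$, we have $V\le\Omega/p\le V_*/p$. ∎

**Proof of Theorem 5.** For a two-state chain, write $a=\mathbb P(D_1=1\mid D_0=1)$ and $\eta=\mathbb P(D_1=1\mid D_0=0)$, with both in $(0,1)$.

(i) As $\eta\to0$, the variable $X=\phi^\Delta$ converges in law to one that equals $\phi$ with probability $a$ and zero otherwise. By (A.2),
$$\rho\to\frac{1+a\phi}{1-a\phi}\Big(a\,\frac{1-\phi}{1+\phi}+1-a\Big).$$
This tends to $1+a$ as $\phi\to1$, and $a$ can be taken arbitrarily close to one.

For independent indicators, take $1-p=e^{-s}$ and $\phi=e^{-s/\beta}$, and let $s\to0$. The distribution function of $X$ tends to $y^\beta$, so (A.2) tends to the expression that defines $\rho_0$. Theorem 4 supplies the matching upper bounds.

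(ii) Let the probability that $D_{t+1}=1$ be
$$\eta\ \text{ if }D_t=0,\qquad \eta^5\ \text{ if }(D_{t-1},D_t)=(0,1),\qquad 1-\delta\ \text{ if }(D_{t-1},D_t)=(1,1).$$
Runs of zeros have mean length $1/\eta$, and runs of ones have mean length $1+\eta^5/\delta$. For small $\eta$ we can choose $\delta\in(0,1)$ such that $1+\eta^5/\delta=p/\{(1-p)\eta\}$. Then $\mathbb ED_0=p$, and runs of either kind start at rate $(1-p)\eta$.

Take $\phi=e^{-\eta^2}$. For these errors $\Omega=1/T(1)\ge2/\eta^2$. We have $p\,\mathbb E^0\Delta=1$ and $p\,\mathbb E^0\Delta^2=O(1/\eta)$. Using $\tanh x\ge x-x^2$ in Lemma A.3 gives
$$\Omega/V_*\ge p\,\mathbb E^0\Delta-\tfrac12\eta^2p\,\mathbb E^0\Delta^2=1-O(\eta).\tag{A.6}$$

Let $\chi$ indicate that date zero belongs to a run of at least two observations. Then
$$\mathbb E\chi\le p,\qquad \mathbb E(D_0-\chi)\le\eta,\qquad \mathbb E(\chi_1-\chi_0)^2\le2\eta^6 .$$
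Since $1/f(\omega)=|1-\phi e^{i\omega}|^2/(1-\phi^2)$,
$$\mathbb E[\chi\mathbf A\chi]=\frac1\Omega\Big\{\mathbb E\chi+\frac{\phi}{(1-\phi)^2}\,\mathbb E(\chi_1-\chi_0)^2\Big\}\le\frac{p+O(\eta^2)}\Omega .$$

Now let $w\in\mathcal W$. Under white noise, $V_*=1/p$ and $\mathcal V(w)/V_*=p\,\mathbb Ew^2$. If $\mathbb Ew^2\ge p^{-2}$, this ratio is at least $1/p$ and we are done. Otherwise,
$$\mathbb Ew\chi=1-\mathbb Ew(D_0-\chi)\ge1-\sqrt\eta/p .$$
Under the AR(1) errors, Lemma A.2(ii) and (A.6) then give
$$\frac{\mathcal V(w)}{V_*}\ge\frac{(1-\sqrt\eta/p)^2\{1-O(\eta)\}}{p+O(\eta^2)}.$$
The right side does not depend on $w$ and exceeds $M$ for small $\eta$. The rule $w=D_0/p$ has $\mathbb Ew^2=1/p<p^{-2}$, so it falls under the second case.

(iii) For these autocovariances, $f$ is analytic, and it is positive by Poisson summation. Its spectral factor therefore has geometrically decaying coefficients and no zeros in the closed unit disc, so Assumption 2 holds. Note that $R(k)=\mathbb Ee^{ikZ/L}$ with $Z$ standard normal.

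Let $H_j$ be the Hermite polynomials that are orthonormal for the law of $Z$. Fix an integer $r$, and define
$$h_r=\sum_{j=0}^rH_{2j}(0)^2=\sum_{j=0}^r\binom{2j}j4^{-j},\qquad Q(x^2)=\frac1{h_r}\sum_{j=0}^rH_{2j}(0)H_{2j}(x).$$
Then $Q$ is a polynomial with $Q(0)=1$ and $\mathbb EQ(Z^2)^2=1/h_r$. Also $h_r\to\infty$ as $r\to\infty$.

Define real numbers $c_0,\dots,c_{2r}$ by $\sum_jc_je^{i(j-r)\omega}=Q(4L^2\sin^2(\omega/2))$. They sum to one, and by dominated convergence
$$s_L:=\sum_{i,j}c_ic_jR(i-j)=\mathbb EQ\big(4L^2\sin^2(Z/(2L))\big)^2\to1/h_r\qquad(L\to\infty).$$

Let $Y_t$ indicate that $D_{t-1}=0$ and $D_t=\dots=D_{t+2r}=1$, and put $\nu=\mathbb EY_0=p(1-a)a^{2r}$. Then $w=\nu^{-1}\sum_jc_jY_{-j}$ belongs to $\mathcal W$. For $t\ne0$ we have $\mathbb EY_0Y_t\le\nu\eta$, because a second run requires a new transition from zero to one. Hence
$$V_*\le\mathcal V(w)\le\frac1\nu\Big\{s_L+\eta\,\Omega\Big(\sum_j|c_j|\Big)^2\Big\}.$$
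On the other hand, $\mathbb ED_0D_k\ge pa^{|k|}$, so $V\ge p^{-1}\sum_kR(k)a^{|k|}$. It follows that
$$\liminf_{\eta\to0}\rho\ge\frac{(1-a)a^{2r}}{s_L}\sum_kR(k)a^{|k|}.$$
The right side tends to $(1+a)a^{2r}h_r$ as $L\to\infty$. Letting $a\to1$ and then $r\to\infty$ proves the claim.

(iv) As $\phi\to-1$, we have $\mathbb E^0X\to-p/(2-p)\in(-1,0)$, so the first factor in (A.2) has a positive limit. The second factor is at least $p(1-\phi)/(1+\phi)$, which diverges. ∎
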